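# How Local Can Inference Be? The Size of the Working Set in Dense High-Dimensional Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

One coefficient of a dense linear model can be estimated by least squares on the target covariate and its $s$ neighbors in the precision graph. Existing theory for this reduction assumes that the neighbors are strong enough to be found. We ask how many controls the working regression needs when they are not. For Gaussian data with covariance eigenvalues bounded above and below, $p$ candidate controls, and $m$ observations of which $n$ are labeled, we show that the minimax omitted-variable bias of a learned set of $d$ controls has exact order $s/\sqrt{md}$. This holds for $Cs\le d\le\min\{p/C,\ cn/\log^5(pm)\}$, and the rate contains no logarithm of the dimension. In this range, a split-sample least squares interval can be made uniformly valid if and only if $d\gg ns^2/m$. Without unlabeled data, a neighborhood of size $s$ therefore requires more than $s^2$ controls. A randomized forward selection rule attains the rate, whereas outcome-blind selection and boosting by marginal covariances do not in general.

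## 1. Introduction

In genomics and economics, a response often depends weakly on a very large number of covariates. Investigators nevertheless prefer to report a short regression, which is easy to interpret and can be repeated in a study that measures only a few variables. A short regression returns the right coefficient for a target covariate whenever it includes all neighbors of that covariate in the precision graph. These neighbors, however, have to be learned.

Earlier work falls into three groups. The first learns the neighborhood and then applies least squares. It includes Markov neighborhood regression (Liang et al., 2022) and the Neighborhood-Localized Nested Regression (NLNR) of Xiong et al. (2026). NLNR allows dense coefficients, uses unlabeled covariates, and may be boosted with covariates that have large marginal covariance with the response. Both analyses use $o(\sqrt n)$ controls and require every neighbor to be found.

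The second group responds to the nonuniformity caused by selection errors (Leeb and Pötscher, 2005). Double selection (Belloni et al., 2014) needs no minimum signal strength, but it requires approximate sparsity of the outcome regression. For dense outcomes, Bradic et al. (2022) obtain the rate $n^{-1/2}+s\log p/n$, and Chen and Zhang (2023) obtain $n^{-1/2}+s\log p/\sqrt{nm}$ using unlabeled data. Their estimators are debiasing constructions and do not produce a working regression.

The third group studies the quality of the control set itself. Henckel et al. (2022) and Rutsch et al. (2025) compare adjustment sets within a given graph or model. Wüthrich and Zhu (2019) bound from below the omitted-variable bias of two particular Lasso procedures. Choo et al. (2024) learn approximate Markov blankets for discrete variables.

To our knowledge, none of this work determines the smallest working set that *any* selection rule can use. To state the question, write the model as
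$$
Y=\beta Z+\gamma^\top W+\varepsilon,\qquad Z=\eta^\top W+v, \tag{1}
$$
where $Z$ is the target covariate and $W\in\mathbb R^p$ contains the others. The vector $\gamma$ may be dense, while $\eta$ has at most $s$ nonzero entries. Let $\beta_H$ be the population coefficient of $Z$ when only the controls in $H$ are used. We ask how close $\beta_{\widehat H}$ can be to $\beta$ when $\widehat H$ is learned and $|\widehat H|\le d$.

We make four contributions, all for Gaussian data with a well-conditioned covariance matrix.

(1) We show that the minimax bias has order $s/\sqrt{md}$ for $Cs\le d\le\min\{p/C,\ cn/\log^5(pm)\}$ (Theorems 1 and 2, Corollary 3). The lower bound covers every selection rule. The upper bound allows an unknown dense covariance for $W$ and needs neither a beta-min nor an irrepresentability condition.

(2) We construct a rule that attains this rate without knowing $s$. If also $d^2\log^5(pm)\le cn$, it reduces to a Lasso, a semidefinite program and $O(d)$ least squares fits (Proposition 4).

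(3) In the range of (1), we show that uniformly valid split-sample intervals exist exactly when $d\gg ns^2/m$ (Corollary 6). We also find the signal strength at which $O(s)$ controls suffice. It is of order $\sqrt{\log s/n}$, rather than $\sqrt{\log p/n}$, when $m=n$, $s\to\infty$, $p\ge s^2$ and $s^2\log^5(pn)=o(n)$.

(4) We give lower bounds for outcome-blind rules and for marginal boosting. The latter can create bias where none was present (Proposition 7).

Section 2 fixes notation. Section 3 presents the minimax bounds and the selection rule, and Section 4 treats confidence intervals. Section 5 examines simpler rules, and Section 6 concludes. All proofs are in Appendix A.

## 2. Notation

We observe $n$ independent copies of $(Y,Z,W)$ and $N\ge0$ further independent copies of $(Z,W)$. Put $m=n+N$, $L=\log(pm)$ and $[p]=\{1,\dots,p\}$. Bold letters denote data vectors and matrices. A subscript set selects coordinates of a vector or columns of a matrix. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry.

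Both equations in (1) are population regressions. The set $\Omega=\{k:\eta_k\ne0\}$ is the sparse conditional neighborhood of Xiong et al. (2026). Fix $K>1$. All constants $c,C,c_0,C_0,\dots$ are positive and depend only on $K$, and unnumbered ones may change from line to line.

**Assumption 1.** Let $s\ge1$ and $\mu\ge0$.

(a) $(Y,Z,W)$ is centered Gaussian, and its covariance matrix has all eigenvalues in $[1/K,K]$.

(b) $|\Omega|\le s$, and $|\eta_k|\ge\mu/\sqrt m$ for every $k\in\Omega$.

Let $\mathcal P(s,\mu)$ be this class of distributions. The main case is $\mu=0$, which imposes no minimum signal strength.

For $H\subseteq[p]$, define
$$
\beta_H=\frac{\operatorname{cov}(Y,Z\mid W_H)}{\operatorname{var}(Z\mid W_H)},\qquad \xi_k(H)=\operatorname{cov}(W_k,Y\mid W_H).
$$
Principal submatrices and Schur complements inherit the eigenvalue bounds in (a). Hence $|\beta_H|\le K$ and $\|\xi(H)\|\le K$. Since $v$ is independent of $W$ and $\operatorname{cov}(Y,v)=\beta\operatorname{var}(v)$,
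$$
\beta_H-\beta=\frac{\eta^\top\xi(H)-\beta\operatorname{var}(\eta^\top W\mid W_H)}{\operatorname{var}(Z\mid W_H)}. \tag{2}
$$
In particular,
$$
|\beta_H-\beta|\le K\sum_{k\in\Omega\setminus H}|\eta_k|\,|\xi_k(H)|+K^3\|\eta_{H^c}\|^2. \tag{3}
$$

A *rule with budget $d$* is a possibly randomized function $\widehat H$ of the data with $|\widehat H|\le d$. The minimax bias is
$$
\mathcal B(d,s)=\inf_{\widehat H}\ \sup_{P\in\mathcal P(s,0)}E_P|\beta_{\widehat H}-\beta|.
$$

## 3. The Minimax Bias of a Working Set

### 3.1 A Lower Bound for All Rules

Suppose the response loads equally on a constant multiple of $d$ covariates, and $s$ neighbors of strength $m^{-1/2}$ are hidden among them. A rule with budget $d$ will miss many of these neighbors, and each omission costs about $(md)^{-1/2}$.

**Theorem 1.** *Let $\mu\ge1$, $s\le d$, $s\mu^2\le cm$ and $p\ge5de^{8\mu^2}$. For every rule with budget $d$, there is $P\in\mathcal P(s,\mu)$ with $W\sim N(0,I_p)$ such that*
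$$
\operatorname{pr}\Big(|\beta_{\widehat H}-\beta|\ge c\,e^{-4\mu^2}\frac{s}{\sqrt{md}}\Big)\ge1-e^{-s}.
$$

Matching this bound raises two difficulties. A Lasso leaves out coefficients as large as $\sqrt{L/m}$, so the rule must use evidence below the selection threshold. In addition, every inclusion changes the partial covariances $\xi_k(H)$ of the covariates that remain.

### 3.2 Neighborhood Scores

Divide the labeled rows into three nearly equal groups. Add half of the unlabeled rows to each of the first two, giving samples $\mathcal D_1,\mathcal D_2$ of sizes $m_1,m_2\ge m/4$. Divide the third group into folds $\mathcal F_0,\dots,\mathcal F_T$ of a common size $n_0$, discarding any remainder, where $T=\lceil\log d\rceil$.

On $\mathcal D_1$, let $\hat\eta$ minimize $\|\mathbf Z-\mathbf Wb\|^2/(2m_1)+\lambda\|b\|_1$ with $\lambda=C_1\sqrt{L/m}$. Set $H_0=\{k:|\hat\eta_k|>\lambda\}$, and let $\tilde\eta$ equal $\hat\eta$ on $H_0$ and zero elsewhere.

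On $\mathcal D_2$, let $U\in\mathbb R^{m_2\times p}$ be the matrix of least Frobenius norm such that, for all $|S|\le d$,
$$
\|U_S\|^2\le2K,\qquad \big\|(m_2^{-1/2}U^\top\mathbf W-I)_{SS}\big\|\le C_1\sqrt{|S|L/m}. \tag{4}
$$
Define the scores
$$
z=\sqrt{m_2}\,\tilde\eta+U^\top(\mathbf Z-\mathbf W\tilde\eta).
$$
These are debiased Lasso statistics for $\eta$ (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). The first constraint in (4) limits their dependence. A spectral constraint on the debiasing matrix also appears in Bradic et al. (2022).

### 3.3 Boosting by Randomized Forward Selection

For disjoint sets $A$ and $B$, define $g(B\mid A)\ge0$ by
$$
g(B\mid A)^2=\operatorname{var}(Y\mid W_A)-\operatorname{var}(Y\mid W_{A\cup B}).
$$
Within a fold, let $M_A$ project onto the orthogonal complement of the columns of $\mathbf W_A$. Relative to a *base set* $H\subseteq A$, the sample versions of $\xi$ and $g$ are
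$$
\hat\xi_k(A)=\frac{\mathbf W_k^\top M_A\mathbf Y}{n_0-|H|},\qquad
\hat g(B\mid A)^2=\frac{\|M_A\mathbf Y\|^2-\|M_{A\cup B}\mathbf Y\|^2}{n_0-|H|}.
$$
With $C_1$ and $C_2$ sufficiently large, set
$$
q=2\Big\lfloor\frac d{8K}\Big\rfloor,\quad \theta=\frac1{48K^2},\quad \delta=\frac{C_2L}{\sqrt n},\quad \lambda_0=(T+4K)\delta,\quad a=\frac\delta{\lambda_0},\quad \kappa_t=2\sqrt K+4at.
$$
Using $\mathcal F_0$ with empty base set, define the weights
$$
w_k(H)=\hat\xi_k(H)^2\,1\{|\hat\xi_k(H)|>\lambda_0\}+1/p\quad(k\notin H),\qquad w_k(H)=0\quad(k\in H).
$$

**Algorithm 1 (Working set selection with budget $d$).**

*Input:* the data, $d$ and $K$. *Output:* a working set $\widehat H$.

1. Compute $H_0$ and $z$. If $|H_0|>q$ or (4) is infeasible, return $\varnothing$.
2. For $t=0,\dots,q-1$, put $\Lambda_t=\sum_kw_k(H_t)e^{\theta z_k^2}$. Draw $k_t$ with probabilities $\pi_{t,k}=w_k(H_t)e^{\theta z_k^2}/\Lambda_t$, and set $H_{t+1}=H_t\cup\{k_t\}$.
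3. Draw $t^*$ uniformly from the $q/2$ indices with the smallest $\Lambda_t$. Set $G_0=H_{t^*}$ and, using $\mathcal F_0$, set $e_k=\max\{|\hat\xi_k(G_0)|,\lambda_0\}$.
4. For $t=1,\dots,T$, use $\mathcal F_t$ with base set $G_{t-1}$. Among sets $B$ disjoint from $G_{t-1}$ with $|G_{t-1}\cup B|\le d$, let $B_t$ maximize
$$\hat g(B\mid G_{t-1})^2-(\kappa_t-a)^2\|e_B\|^2 .$$
Set $G_t=G_{t-1}\cup B_t$.
5. Return $\widehat H=G_T$.

**Remark.** Step 2 multiplies the evidence from the two regressions, in the spirit of the change-in-estimate criterion (Mickey and Greenland, 1989). Sampling according to current residuals goes back to adaptive sampling (Deshpande and Vempala, 2006) and randomized matching pursuit (Elad and Yavneh, 2009). Step 4 repairs the overfitting caused by reusing $\mathcal F_0$ at every draw.

**Theorem 2.** *There are constants $c_0,C_0$ such that, if $C_0s\le d\le\min\{p,\ c_0n/L^2\}$, then Algorithm 1 satisfies, for every $P\in\mathcal P(s,0)$,*
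$$
E|\beta_{\widehat H}-\beta|\le\frac C{\sqrt d}\sum_{k\in\Omega}|\eta_k|e^{-cm\eta_k^2}+\frac{CsL^{5/2}}{\sqrt{nm}}. \tag{5}
$$
*On $\mathcal P(s,\mu)$, the first term is at most $Ce^{-c\mu^2}s/\sqrt{md}$.*

If $dL^5\le c_0n$, the second term in (5) is at most $Cs/\sqrt{md}$. Theorem 1 with $\mu=1$ then gives the main result, after enlarging $C_0$.

**Corollary 3.** *If*
$$
C_0s\le d\le\min\{p/C_0,\ c_0n/L^5\}, \tag{6}
$$
*then*
$$
c\,\frac s{\sqrt{md}}\le\mathcal B(d,s)\le C\,\frac s{\sqrt{md}}.
$$

Constraint (4) and Step 4 range over exponentially many sets. Both can be avoided for budgets up to nearly $\sqrt n$, the scale used by Xiong et al. (2026).

**Proposition 4.** *Assume (6) and $d^2L^5\le c_0n$. Omit Step 4 and return $G_0$. Replace (4) by the following semidefinite constraints on $U$ and a symmetric matrix $F$:*
$$
U^\top U\preceq KI+F,\qquad \max\big\{\|F\|_{\max},\ \|m_2^{-1/2}U^\top\mathbf W-I\|_{\max}\big\}\le C_1\sqrt{L/m}.
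$$
*Then $E|\beta_{\widehat H}-\beta|\le Cs/\sqrt{md}$ on $\mathcal P(s,0)$.*

## 4. Confidence Intervals

Set aside $n_2=\lfloor n/2\rfloor$ labeled rows, and choose $\widehat H$ from all the other data. On the reserved rows, regress $Y$ on $(Z,W_{\widehat H})$ and form the usual $t$ interval of fixed level $1-\alpha$ for the coefficient of $Z$. We call this the *split interval*. It is *uniformly valid* on a class if its coverage of $\beta$ tends to $1-\alpha$ uniformly over that class. In this section $n\to\infty$, and $N,p,s,d,\mu$ may vary with $n$. We take $c_0$ small enough for Theorem 2 to apply to the selection sample.

**Theorem 5.** *Assume $C_0s\le d\le\min\{p,\ c_0n/L^2\}$.*

*(a) If $s^2L^5/m\to0$ and $ns^2e^{-c\mu^2}/(md)\to0$, then the split interval based on Algorithm 1 is uniformly valid on $\mathcal P(s,\mu)$ and has length $O_P(n^{-1/2})$.*

*(b) Let $\mu\ge1$ and $p\ge5de^{8\mu^2}$. If $ns^2e^{-8\mu^2}/(md)$ does not tend to zero, then no rule with budget $d$ gives a uniformly valid split interval on $\mathcal P(s,\mu)$. If it tends to infinity, the worst-case coverage of every such interval tends to zero.*

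**Corollary 6.**

*(a) Under (6), some rule with budget $d$ gives a uniformly valid split interval on $\mathcal P(s,0)$ if and only if $md/(ns^2)\to\infty$.*

*(b) Let $N=0$, $d=\lceil C_0s\rceil$, $s\to\infty$, $p\ge s^2$ and $s^2L^5=o(n)$. If $\mu^2\ge C\log s$, then Algorithm 1 gives a uniformly valid split interval on $\mathcal P(s,\mu)$. If $\mu^2\le(\log s)/16$, then the worst-case coverage tends to zero for every rule with budget $d$.*

**Remark.** Take $N=0$, $s\asymp n^{1/3}$ and $p=n^2$. Root-$n$ inference is possible (Bradic et al., 2022), and an oracle needs only about $n^{1/3}$ controls. A learned working set needs $d\gg n^{2/3}$. More generally, under (6) with $N=0$ and $\mu=0$, a budget of $o(\sqrt n)$ restricts uniform validity to $s=o(n^{1/4})$. Xiong et al. (2026) can allow $s=o(\sqrt n)$ because they assume a minimum signal strength.

## 5. Comparison with Simpler Rules

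Call a rule *outcome-blind* if it does not use the responses. Unboosted NLNR is of this kind. By *marginal boosting* we mean the boosted rule of Xiong et al. (2026). It takes the support of the Lasso of $Z$ on $W$, computed from all $m$ rows with a fixed penalty $\lambda$. It then adds the $d$ other covariates with the largest absolute sample covariance with $Y$, computed from at least $n/2$ rows.

**Proposition 7.**

*(a) Let $s\le d\le p/C$ and $s\log p\le cm$. For every outcome-blind rule with budget $d$, there is $P\in\mathcal P(s,0)$ under which, with probability at least $1-e^{-s}$,*
$$|\beta_{\widehat H}-\beta|\ge c\sqrt{s\log(p/d)/m}.$$

*(b) Let $s\le d\le\min\{p/2,\ cn/L\}$ and $C\sqrt{L/m}\le\lambda\le c/\sqrt s$. There is $P\in\mathcal P(s,0)$ under which, with probability at least $1-C/m$, the Lasso support has zero bias, while the marginally boosted set has absolute bias at least $c\lambda\sqrt s$.*

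Both bounds exceed the rate in Corollary 3 by a factor of order at least $\sqrt{d/s}$. The mechanism in (b) is collider bias (Greenland, 2003).

## 6. Conclusion

For well-conditioned Gaussian designs and budgets satisfying (6), limiting a learned working regression to $d$ controls costs a bias of order $s/\sqrt{md}$. Selection that uses the response thus has a role beyond reducing variance, since it is what allows the bias to fall as $d^{-1/2}$.

Several questions remain open. The exponents in the two bounds on the dependence on $\mu$ have different constants. We have not shown that the exact rate is attainable in polynomial time beyond the range of Proposition 4. The necessity statements for intervals concern least squares on a reserved sample, and non-Gaussian designs are not covered. The tuning constants were chosen for the proofs, and we report no numerical experiments.

## Appendix A. Proofs

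Section A.1 gives the preliminary estimates. Sections A.2 and A.3 analyze the sampling and repair steps, and Section A.4 proves the upper bounds. These four sections assume the conditions of Theorem 2. We fix $C_1,C_2$ first, and then take $C_0$ large and $c_0$ small. In particular, $d\le\delta^{-2}/2$ and $q\ge\max(16,4s)$. Section A.5 proves the lower bounds, and Section A.6 treats intervals.

### A.1 Preliminary Estimates

We use two published results.

First, let $\widehat\Psi$ be the sample second-moment matrix of $\ell$ independent $N(0,\Psi)$ vectors in $\mathbb R^b$. With probability at least $1-2e^{-t^2/2}$, we have $\|\widehat\Psi-\Psi\|\le\|\Psi\|(2x+x^2)$, where $x=(\sqrt b+t)/\sqrt\ell$ (Wainwright, 2019, Theorem 6.1 and Example 6.3). Now suppose the dimension is at most $3p$ and $\|\Psi\|\le2K$. Taking $t^2=8|S|L$ and a union bound over subsets gives, with probability at least $1-e^{-2L}$,
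$$
\|\widehat\Psi_{SS}-\Psi_{SS}\|\le C\sqrt{|S|L/\ell}\quad\text{for all }S\text{ with }|S|L\le\ell. \tag{7}
$$

Second, if $s\log p\le cm_1$, a Gaussian design with covariance eigenvalues in $[1/K,K]$ satisfies the restricted eigenvalue condition with probability at least $1-Ce^{-cm_1}$. On that event, $\lambda\ge2\|\mathbf W^\top\mathbf v/m_1\|_{\max}$ implies $\|\hat\eta-\eta\|\le C\lambda\sqrt s$ (Wainwright, 2019, Theorems 7.13 and 7.16).

**Lemma A1.** *There is an event of probability at least $1-Ce^{-2L}$, determined by $\mathcal D_1$ and the matrix $\mathbf W$ of $\mathcal D_2$, on which (4) is feasible and*
$$
|H_0|\le Cs,\qquad \|\eta-\tilde\eta\|\le C\sqrt{sL/m},\qquad z=\sqrt{m_2}\,\eta+r+U^\top\mathbf v.
$$
*The vector $r$ is determined by the same data, and $\|r_S\|\le CsL/\sqrt m$ whenever $|S|\le s$.*

*Proof.* Applying (7) to $(W,v)$ verifies the condition on $\lambda$. Hence $|H_0|\le s+\|\hat\eta-\eta\|^2/\lambda^2\le Cs$. Thresholding reduces the error outside $\Omega$ and moves each coordinate by at most $\lambda$. Therefore $\|\tilde\eta-\eta\|\le\|\hat\eta-\eta\|+\lambda\sqrt s$.

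Let $\Sigma=\operatorname{var}(W)$. By (7) applied to $(\Sigma^{-1}W,W)$, the matrix $m_2^{-1/2}\mathbf W\Sigma^{-1}$ satisfies (4). The expansion of $z$ holds with
$$
r=\sqrt{m_2}\,(m_2^{-1/2}U^\top\mathbf W-I)(\eta-\tilde\eta). \tag{8}
$$
To bound $r_S$, apply (4) to $S\cup\Omega\cup H_0$, which has size at most $Cs\le d$. ∎

**Lemma A2.** *Fix a fold and an independent base set $H$ with $|H|\le d$. With probability at least $1-e^{-2L}$, the following holds for all $A\supseteq H$ and all $B$ disjoint from $A$ with $b=|A\setminus H|+|B|\le\delta^{-2}$:*
$$
\|\hat\xi_B(A)-\xi_B(A)\|\le\delta\sqrt b,\qquad |\hat g(B\mid A)-g(B\mid A)|\le\delta\sqrt b.
$$

*Proof.* Let $\Psi$ be the conditional covariance of $(Y,W_{H^c})$ given $W_H$. Let $\widehat\Psi$ be the Gram matrix of $M_H(\mathbf Y,\mathbf W_{H^c})$ divided by $n_0-|H|$. Given $\mathbf W_H$, it is distributed as the sample second-moment matrix of $n_0-|H|\ge cn/L$ independent $N(0,\Psi)$ vectors.

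We may assume $B\ne\varnothing$. Restrict both matrices to the $b+1$ coordinates given by $Y$, $A\setminus H$ and $B$. By (7), they differ in norm by at most $CL\sqrt{b/n}=(C/C_2)\delta\sqrt b$. For large $C_2$, both therefore have spectrum in $[1/(2K),2K]$.

Let $\Gamma$ be the Schur complement of the restricted $\Psi$ that eliminates $A\setminus H$. Then
$$\xi_B(A)=\Gamma_{BY},\qquad g(B\mid A)=\|\Gamma_{BB}^{-1/2}\Gamma_{BY}\|,$$
and the sample versions are the same functions of $\widehat\Psi$. A Schur complement is the inverse of a block of the inverse. Inversion and the square root are Lipschitz in operator norm on this spectral range, with constants that do not depend on dimension. Enlarging $C_2$ completes the proof. ∎

The last display also gives
$$
K^{-1/2}\|\xi_B(A)\|\le g(B\mid A)\le K^{1/2}\|\xi_B(A)\|. \tag{9}
$$

Let $\mathcal E$ be the intersection of the event in Lemma A1 and the event in Lemma A2 for $\mathcal F_0$. Put $\nu=\sqrt{m_2}\,\eta+r$. We claim that on $\mathcal E$, for a constant $R$,
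$$
\sum_kw_k(H)\le R\quad(|H|\le d),\qquad \|\nu_S\|^2\le Rq\quad(S\subseteq\Omega^c,\ |S|\le q). \tag{10}
$$

For the first bound, let $b^*=\lfloor\delta^{-2}/2\rfloor\ge\delta^{-2}/4$. Lemma A2 gives $\|\hat\xi_B(H)\|\le K+1$ whenever $|B|\le b^*$. Since $\lambda_0\sqrt{b^*}\ge2K>K+1$, fewer than $b^*$ coordinates exceed $\lambda_0$ in absolute value. Thus $\sum_kw_k(H)\le(K+1)^2+1$.

For the second bound, divide $S$ into blocks of size at most $s$. Then $\|\nu_S\|^2=\|r_S\|^2\le CqsL^2/m\le Cq$.

### A.2 The Sampling Step

Condition on $\mathcal D_1$, $\mathcal F_0$ and the matrix $\mathbf W$ of $\mathcal D_2$, and assume that $\mathcal E$ holds. The functions $w_k(\cdot)$ and the quantities $H_0,U,\nu$ are now fixed. We have $z=\nu+U^\top\mathbf v$, where $\mathbf v\sim N(0,\sigma_v^2I)$ and $\sigma_v^2\le K$. Expectations in this section are conditional ones.

**Lemma A3.** *For every $k$,*
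$$
E\sqrt{w_k(G_0)}\le Cq^{-1/2}e^{-\theta\nu_k^2/4}.
$$

*Proof.* **Step 1: selected non-neighbors have bounded scores on average.** Let
$$S=\{k_0,\dots,k_{q-1}\}\setminus\Omega,\qquad V=\|z_S\|^2/q.$$
We compare the path with one that ignores the scores outside $\Omega$. This is a likelihood-ratio argument of the kind used for max-information by Dwork et al. (2015).

Let $P_z$ be the law of $(k_0,\dots,k_{q-1})$ given $z$. Let $Q_z$ be the law obtained when $e^{\theta z_k^2}$ is replaced by $1$ for every $k\notin\Omega$. It depends on $z$ only through $z_\Omega$. The replacement can only decrease each normalizing constant, so
$$P_z(\text{path})\le Q_z(\text{path})\,e^{\theta\|z_S\|^2}.$$
Consequently,
$$
Ee^{\theta qV}\le E\sum_{\text{paths}}Q_z(\text{path})\,e^{2\theta\|z_S\|^2}. \tag{11}
$$

Write $\mathbf v=\mathbf v'+\mathbf v''$, where $\mathbf v'$ is the projection of $\mathbf v$ onto the column space of $U_\Omega$. The two parts are independent, and $Q_z$ is a function of $\mathbf v'$. For a fixed path, (4) and (10) give
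$$
\|z_S\|^2\le3Rq+6K\|\mathbf v'\|^2+3\|U_S^\top\mathbf v''\|^2.
$$
The vector $U_S^\top\mathbf v''$ is centered Gaussian, of dimension at most $q$, with covariance at most $2K^2I$. Also, $\|\mathbf v'\|^2/\sigma_v^2$ is chi-squared with at most $s$ degrees of freedom.

Recall that $12\theta K^2=1/4$ and $Ee^{\chi^2_b/4}=2^{b/2}$. In (11), integrate over $\mathbf v''$, sum over paths, and then integrate over $\mathbf v'$. This yields
$$Ee^{\theta qV}\le e^{6\theta Rq}\,2^{(q+s)/2}\le C^q.$$
Since $q\ge16$, Jensen's inequality gives
$$
Ee^{16\theta V}\le C. \tag{12}
$$

**Step 2: half of the normalizing constants are small.** Put
$$X=\frac1q\sum_{t<q}\Lambda_te^{-\theta z_{k_t}^2}.$$
Given $z$ and the past, the $t$th summand has mean $\sum_kw_k(H_t)$. Hence $EX\le R$.

At most $q/8$ indices have $\Lambda_te^{-\theta z_{k_t}^2}>8X$. At most $q/8$ have $k_t\notin\Omega$ and $z_{k_t}^2>8V$. At most $s\le q/4$ have $k_t\in\Omega$. The remaining indices number at least $q/2$, and each satisfies $\Lambda_t\le8Xe^{8\theta V}$. Therefore
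$$
\Lambda_{t^*}\le8Xe^{8\theta V}. \tag{13}
$$

**Step 3: a covariate can be drawn only once.** Let $\Pi_k=\sum_{t<q}\pi_{t,k}$. Given $z$ and the draws before time $t$, the mean of $\sum_{u\ge t}\pi_{u,k}$ is the probability that $k$ is drawn at or after time $t$. It is thus at most one, and
$$
E(\Pi_k^2\mid z)\le2E\Big(\sum_t\pi_{t,k}\sum_{u\ge t}\pi_{u,k}\ \Big|\ z\Big)\le2. \tag{14}
$$

Now $w_k(G_0)=\pi_{t^*,k}\Lambda_{t^*}e^{-\theta z_k^2}$. The average of $\sqrt{\pi_{t^*,k}}$ over the choice of $t^*$ is at most $\sqrt{2\Pi_k/q}$. By (13) and Hölder's inequality,
$$
E\sqrt{w_k(G_0)}\le\frac4{\sqrt q}\,(EX)^{1/2}\,\big(Ee^{16\theta V}\big)^{1/4}\,\big\{E\big(\Pi_k^2e^{-2\theta z_k^2}\big)\big\}^{1/4}.
$$
Finally, $z_k\sim N(\nu_k,\sigma_k^2)$ with $\sigma_k^2\le2K^2$, so
$$Ee^{-2\theta z_k^2}\le\exp\{-2\theta\nu_k^2/(1+4\theta\sigma_k^2)\}\le e^{-\theta\nu_k^2}.$$
Combining this with (12), (14) and $EX\le R$ proves the lemma. ∎

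### A.3 The Repair Step

The set $G_{t-1}$ is independent of $\mathcal F_t$. Let $\mathcal E'$ be the event that Lemma A2 holds in each of the $T$ rounds of Step 4. Then $\operatorname{pr}(\mathcal E\cap\mathcal E')\ge1-(C+T)e^{-2L}\ge1-C/m$.

**Lemma A4.** *On $\mathcal E\cap\mathcal E'$, we have $|\xi_k(G_T)|\le Ce_k$ for every $k\notin G_T$.*

*Proof.* Put $\Delta_t=2^{-t}\delta\sqrt d$. We show by induction that
$$
g(B\mid G_t)\le\kappa_t\|e_B\|+\Delta_t\quad\text{whenever }B\cap G_t=\varnothing,\ |G_t\cup B|\le d. \tag{15}
$$
Throughout, $e_k\ge\lambda_0$ implies $\delta\sqrt{|B|}\le a\|e_B\|$, and $a\le1/T\le1$.

For $t=0$, we have $|G_0|\le2q\le d/(2K)$. By (9) and Lemma A2,
$$
g(B\mid G_0)\le\sqrt K\big(\|e_B\|+\delta\sqrt{|B|}+\delta\sqrt{|G_0|}\big)\le\kappa_0\|e_B\|+\Delta_0.
$$

Assume (15) at time $t-1$. Comparing $B_t$ with the empty set in Step 4 gives
$$
(\kappa_{t-1}+3a)\|e_{B_t}\|\le\hat g(B_t\mid G_{t-1})\le(\kappa_{t-1}+a)\|e_{B_t}\|+\Delta_{t-1}.
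$$
Hence
$$
\delta\sqrt{|B_t|}\le a\|e_{B_t}\|\le\Delta_{t-1}/2=\Delta_t. \tag{16}
$$

Next compare $B_t$ with $B_t\cup B$. Because
$$\hat g(B_t\cup B\mid G_{t-1})^2=\hat g(B_t\mid G_{t-1})^2+\hat g(B\mid G_t)^2,$$
we obtain $\hat g(B\mid G_t)\le(\kappa_t-a)\|e_B\|$. Lemma A2 and (16) now give
$$
g(B\mid G_t)\le(\kappa_t-a)\|e_B\|+\delta\sqrt{|B|}+\delta\sqrt{|B_t|}\le\kappa_t\|e_B\|+\Delta_t.
$$
This proves (15).

By (16), $|B_t|\le4^{-t}d$, so $|G_T|\le d/2+d/3<d$. Thus (15) applies to singletons at time $T$. Since $\kappa_T\le2\sqrt K+4$ and $\Delta_T\le\delta\le e_k$, the claim follows from (9). ∎

### A.4 Proofs of Theorem 2 and Proposition 4

*Proof of Theorem 2.* The bias is always at most $2K$, so the complement of $\mathcal E\cap\mathcal E'$ contributes at most $C/m$. On $\mathcal E$ we have $\widehat H\supseteq G_0\supseteq H_0$, and Lemma A1 gives
$$
\|\eta_{H_0^c}\|^2\le CsL/m,\qquad \|\eta_{H_0^c}\|_1\le Cs\sqrt{L/m}.
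$$
Moreover, $e_k\le\sqrt{w_k(G_0)}+\lambda_0$. Apply (3) and Lemma A4, drop the indicator of $\mathcal E'$, and apply Lemma A3. This gives
$$
E|\beta_{\widehat H}-\beta|\le\frac C{\sqrt d}\,E\Big(1_{\mathcal E}\sum_{k\in\Omega}|\eta_k|e^{-\theta\nu_k^2/4}\Big)+C\lambda_0s\sqrt{\frac Lm}+\frac{CsL}m. \tag{17}
$$
Since $\lambda_0\le CL^2/\sqrt n$, the last two terms are at most $CsL^{5/2}/\sqrt{nm}$.

If $|r_k|\le\sqrt{m_2}|\eta_k|/2$, then $\nu_k^2\ge m\eta_k^2/16$. These coordinates give the first term of (5). The other coordinates satisfy $|\eta_k|\le4|r_k|/\sqrt m$, so together they contribute at most
$$C\sqrt s\,\|r_\Omega\|/\sqrt{md}\le CsL/m.$$
This proves (5). The last assertion of the theorem follows from $xe^{-cx^2}\le Ce^{-cx^2/2}$. ∎

*Proof of Proposition 4.* By (7), the new constraints are satisfied by $U=m_2^{-1/2}\mathbf W\Sigma^{-1}$ and $F=U^\top U-\Sigma^{-1}$. Every feasible $U$ obeys
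$$\|U_S\|^2\le K+C_1d\sqrt{L/m}\le2K\qquad(|S|\le d).$$
By (8), $\|r\|_{\max}\le C\sqrt L\,\|\eta-\tilde\eta\|_1\le CsL/\sqrt m\le C$. Hence (10) and Lemma A3 still hold, and $\nu_k^2\ge m\eta_k^2/8-C$.

In place of Lemma A4, apply Lemma A2 on $\mathcal F_0$ with $B=\Omega\setminus G_0$:
$$
\sum_{k\in B}|\eta_k|\,|\xi_k(G_0)|\le\sum_{k\in B}|\eta_k|e_k+\delta\sqrt d\,\|\eta_{H_0^c}\|.
$$
The extra term is at most $C\sqrt{sdL^3/(nm)}\le Cs/\sqrt{md}$. Each term in (17) is also at most $Cs/\sqrt{md}$. ∎

### A.5 Proofs of Theorem 1 and Proposition 7

**Lemma A5.** *Let $\mu\ge1$, $s\le d$, $s\mu^2\le m/4$ and $4de^{8\mu^2}\le D\le p$. Let $\Omega$ be a uniformly random $s$-subset of $[D]$. Let $W\sim N(0,I_p)$ and $Z=\mu m^{-1/2}\sum_{k\in\Omega}W_k+v$, with $v\sim N(0,1)$ independent of $W$. Suppose that $|\widehat H|\le d$ and that $\widehat H$ depends only on $m$ copies of $(Z,W)$ and independent randomness. Then*
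$$\operatorname{pr}(|\widehat H\cap\Omega|\ge s/2)\le e^{-s}.$$

*Proof.* Let $P_0$ be the joint law with the same distribution of $\Omega$ but with $Z=v$. Under $P_0$, the sets $\widehat H$ and $\Omega$ are independent. The event therefore has $P_0$-probability at most $2^s(d/D)^{s/2}\le e^{-4s\mu^2}$.

The likelihood ratio with respect to $P_0$ has second moment
$$
\big\{Ee^{(\eta^\top W)^2}\big\}^m=(1-2s\mu^2/m)^{-m/2}\le e^{2s\mu^2}.
$$
By the Cauchy–Schwarz inequality, the probability in question is at most $e^{-s\mu^2}$. ∎

Below, $\rho>0$ is a small constant. In each construction the covariance of $(Y,Z,W)$ differs from the identity by at most $C(\rho+\|\eta\|)$ in norm. The hypotheses make $\|\eta\|$ small, so Assumption 1(a) holds.

*Proof of Theorem 1.* Use Lemma A5 with $D=\lceil4de^{8\mu^2}\rceil\le5de^{8\mu^2}$. Set
$$Y=\rho D^{-1/2}\sum_{k\le D}W_k+\varepsilon,$$
with independent standard normal $\varepsilon$. The responses can be generated from $W$ without knowing $\Omega$, so the lemma applies to every rule. Here $\beta=0$, and (2) gives
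$$
\beta_H\ge\frac{\rho\mu\,|\Omega\setminus H|}{K\sqrt{mD}}.
$$
The asserted probability bound holds on average over $\Omega$, and hence for at least one $\Omega$. ∎

*Proof of Proposition 7.* (a) Use Lemma A5 with $D=p$ and $\mu^2=\frac18\log\{p/(4d)\}$. Set $Y=\rho s^{-1/2}\sum_{k\in\Omega}W_k+\varepsilon$. The lemma applies because the rule ignores $Y$. By (2), $\beta_H-\beta\ge\rho\mu|\Omega\setminus H|/(K\sqrt{ms})$, which gives the claim.

(b) Let $(Y,W)$ have unit variances, and let its only nonzero covariances be
$$
\operatorname{cov}(W_k,W_{s+k})=\rho,\quad \operatorname{cov}(Y,W_{s+k})=\frac\rho{\sqrt s}\quad(k\le s),\qquad \operatorname{cov}(Y,W_{s+k})=\frac\rho{\sqrt d}\quad(s<k\le d).
$$
Let $Z=(\lambda/2)\sum_{k\le s}W_k+v$, with $v\sim N(0,1)$ independent of $(Y,W)$. Then $\beta=\beta_\varnothing=0$.

Every $|\operatorname{cov}(W_k,Z)|$ is at most $\lambda/2$. On the event in (7), $\|\mathbf W^\top\mathbf Z/m\|_{\max}<\lambda$, so the Lasso support is empty. Again by (7), the marginal scores have error at most $C\sqrt{L/n}<\rho/(2\sqrt d)$. Boosting therefore selects $H=\{s+1,\dots,s+d\}$. For $k\le s$ we have $\xi_k(H)=-\rho^2/\sqrt s$, and (2) gives $|\beta_H|\ge\rho^2\lambda\sqrt s/(2K)$. ∎

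### A.6 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Given $\widehat H=H$, the regression on the reserved rows is a correctly specified homoskedastic Gaussian model in which $Z$ has coefficient $\beta_H$. Hence $(\hat\beta-\beta_H)/\widehat{\mathrm{se}}$ has the $t$ distribution with $n_2-|H|-1$ degrees of freedom. Put
$$
\sigma_H^2=\frac{\operatorname{var}(Y\mid Z,W_H)}{\operatorname{var}(Z\mid W_H)}\in[K^{-2},K^2].
$$
The law of $n_2\widehat{\mathrm{se}}^2/\sigma_H^2$ is that of a scaled ratio of chi-squared variables and depends only on $n_2$ and $|H|$. It concentrates at one because $d/n\le c_0/L^2\to0$. This proves the statement about length. It also shows that, uniformly over distributions and rules, the coverage equals
$$
E\,\psi\big(\sqrt{n_2}\,|\beta_{\widehat H}-\beta|/\sigma_{\widehat H}\big)+o(1),\qquad \psi(x)=\Phi(u-x)-\Phi(-u-x),
$$
where $u=\Phi^{-1}(1-\alpha/2)$. The function $\psi$ is Lipschitz and decreases strictly from $1-\alpha$ to zero on $[0,\infty)$.

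For (a), apply (5) to the selection sample, whose labeled and total sizes are at least $n/2$ and $m/2$. This gives $\sqrt n\,E|\beta_{\widehat H}-\beta|\to0$ uniformly.

For (b), the condition on $p$ implies $s\mu^2\le sL\le cm$, so Theorem 1 applies. Write $x_n^2=ns^2e^{-8\mu^2}/(md)$. The worst-case coverage is at most
$$
(1-\alpha)e^{-s}+(1-e^{-s})\,\psi(cx_n)+o(1).
$$
Along any subsequence on which $x_n$ is bounded away from zero, this stays below $1-\alpha$ by a fixed amount. If $x_n\to\infty$, then $s\ge x_n^2\to\infty$ and the bound tends to zero. ∎

*Proof of Corollary 6.* (a) Under (6), $s^2L^5/m\le c_0ns^2/(md)$, so Theorem 5(a) gives sufficiency. Necessity follows from Theorem 5(b) with $\mu=1$, since $\mathcal P(s,1)\subseteq\mathcal P(s,0)$.

(b) Here $ns^2/(md)\asymp s$, and the first claim follows from Theorem 5(a). For the second, the classes decrease in $\mu$, so it is enough to take $\mu^2=(\log s)/16$. Then $5de^{8\mu^2}=O(s^{3/2})$ is eventually at most $p$, and $x_n^2\asymp\sqrt s\to\infty$. ∎
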